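# A Short Proof of the FPTAS for Subset Selection with Banded Covariances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider choosing $k$ out of $n$ random variables so that linear regression on them explains as much as possible of the variance of a target variable. Das and Kempe gave an FPTAS for this problem when the covariance matrix has constant bandwidth and polynomially bounded condition number. We give a short, self-contained proof of their theorem, with a smaller running time.

The proof rounds the optimal regression coefficients, once, to a uniform grid. Completing the square bounds the loss, and the best grid vector is a maximum-weight path in a layered graph. No matrix perturbation theory is needed.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

When measurements are expensive, a quantity $Z$ must often be predicted from only a few of the available variables $X_1,\ldots,X_n$. The quality of a set $S$ of variables is commonly measured by $R^2_{Z,S}$, the fraction of the variance of $Z$ explained by linear regression on $S$. This leads to the *subset selection problem*:

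> From the covariance matrix $C$ of the $X_i$ and the vector $\mathbf b$ of their covariances with $Z$, compute a set $S$ of at most $k$ variables for which $R^2_{Z,S}$ is as large as possible.

For samples of a time series, or sensors along a line, it is natural to assume that $C$ has small *bandwidth* $\beta$, meaning that $c_{i,j}=0$ for $|i-j|>\beta$. The main theorem of Das and Kempe [6, Theorem 4.1] concerns this case. It provides a $(1-\epsilon)$-approximation in time

$$O\Big(n\,(k/\epsilon)^{\beta^2}\,\beta^{2\beta^2}\,\kappa^{2\beta^2}\,\big(1+2\log(1/\rho_{\min})\big)^{\beta}\Big),\tag{1}$$

where $\kappa$ is the condition number of $C$ and $\rho_{\min}\le 1$ is the smallest non-zero $|b_i|$. For constant $\beta$ and polynomially bounded $\kappa$, this is an FPTAS.

### 1.1 Our Results

We obtain the same guarantee, for every $\beta\ge1$, in time

$$O\Big(\beta nk\,\big(5\kappa\sqrt{k/\epsilon}\big)^{\beta+1}\Big).\tag{2}$$

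The exponents are linear in $\beta$, and $\rho_{\min}$ does not appear. The proof consists of one identity (Section 2), one rounding step (Section 3), and one exact path computation (Section 4). Bound (2) improves on (1) for all $\beta\ge2$. For $\beta=1$, a short second use of the identity gives time $O(nk\kappa/\epsilon)$, so (1) is recovered in every case.

The simplification comes from the choice of what to discretize. The dynamic program in [6] stores covariances of residual variables, and rounds them at every step. Its analysis therefore needs a decomposition of $R^2$ by residuals, perturbation bounds for both $C^{-1}$ and $\mathbf b$, a proof that taking residuals does not increase the condition number, a mixed additive and multiplicative grid, and a bound on the accumulated error. We discretize the regression coefficients and leave $C$ and $\mathbf b$ untouched, so none of these steps arises.

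### 1.2 Related Work

Later work on banded matrices mostly treats the variant in which each selected variable incurs a penalty. Gómez, Han and Lozano [10] give a scheme with additive error based on decision diagrams; the exponent in its running time depends on $\kappa$ (see [4, Section 2.2]). Bhathena et al. [3] give an exact algorithm under assumptions on treewidth, volume growth and a margin parameter.

Closest to our approach are the general frameworks of Bienstock and Muñoz [5] and Bienstock and Chen [4], which already combine discretization with bounded treewidth. The former discretizes the variables of a polynomial optimization problem. The latter allows cardinality constraints, and treats banded matrices by factoring them, solving a reformulation up to a small infeasibility, and repairing the solution. Both state additive guarantees. For subset selection, we show that no reformulation or repair is needed, and that one explicit grid gives a multiplicative guarantee.

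Our individual ingredients are known. Optimizing a banded quadratic over a finite alphabet by a path computation is the Viterbi algorithm [9], in the form used by Ungerboeck [12]; we add a counter for the non-zero entries. Bounding the optimum by means of the $k$ largest correlations comes from the analysis of the "oblivious" algorithm in [7]. For $\beta=1$, we combine Baker's shifting technique [2] with the usual decomposition of tridiagonal problems into runs [1, 11]. Fattahi and Gómez [8] also restrict attention to short runs, in a setting with random data. None of these papers' results is assumed below.

## 2. PRELIMINARIES

We follow the conventions of [6]. All variables have mean 0 and variance 1, and the $X_i$ are given in an order that exhibits the bandwidth. The eigenvalues of $C$ are $\lambda_1\ge\cdots\ge\lambda_n>0$, and $\kappa=\lambda_1/\lambda_n$. Writing $C_S$ and $\mathbf b_S$ for the restrictions to an index set $S$, we have

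$$R^2_{Z,S}=\mathbf b_S^TC_S^{-1}\mathbf b_S,\qquad R^2_{Z,\emptyset}=0.$$

Every Rayleigh quotient of $C_S$ is also one of $C$, so the eigenvalues of $C_S$ lie in $[\lambda_n,\lambda_1]$.

Let $S^*$ be an optimal set, and $\mathrm{OPT}=R^2_{Z,S^*}$. To exclude trivial cases, assume $\mathbf b\neq\mathbf 0$, $1\le k\le n$ and $0<\epsilon<1$. A vector is *$k$-sparse* if it has at most $k$ non-zero entries. Running times count arithmetic operations. We treat $\lambda_1$ and $\lambda_n$ as known; Remark 4.4 removes this assumption.

The error reduction achieved by an arbitrary coefficient vector $\mathbf x\in\mathbb R^n$ is

$$f(\mathbf x):=1-\mathrm E\Big[\big(Z-\textstyle\sum_i x_iX_i\big)^2\Big]=2\,\mathbf b^T\mathbf x-\mathbf x^TC\mathbf x .$$

The *regression vector* of $S$ is $\mathbf a=C_S^{-1}\mathbf b_S$, extended by zeros outside $S$. It satisfies $\mathbf a^TC\mathbf a=R^2_{Z,S}$. If $\mathbf x$ is supported in $S$, then $\mathbf x^TC\mathbf a=\mathbf x^T\mathbf b$, and completing the square gives

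$$f(\mathbf x)=R^2_{Z,S}-(\mathbf x-\mathbf a)^TC(\mathbf x-\mathbf a).\tag{3}$$

In particular, $R^2_{Z,S}\ge f(\mathbf x)$. It therefore suffices to find a $k$-sparse $\mathbf x$ with $f(\mathbf x)\ge(1-\epsilon)\mathrm{OPT}$, and to output its support.

## 3. A COEFFICIENT ROUNDING BOUND

In this section, we show that such a vector exists on a small grid. Let $T$ index $k$ entries of $\mathbf b$ of largest absolute value, and set

$$B=\|\mathbf b_T\|_2,\qquad m=\big\lceil\kappa\sqrt{k/\epsilon}\,\big\rceil .$$

Choose any $h$ with $B\le\lambda_n mh\le 2B$, and let $\Gamma=\{0,\pm h,\pm2h,\ldots,\pm mh\}$.

**Lemma 3.1.** *Some $k$-sparse $\mathbf x\in\Gamma^n$ satisfies $f(\mathbf x)\ge(1-\epsilon)\,\mathrm{OPT}$.*

**Proof.** Let $\mathbf a$ be the regression vector of $S^*$. Since $T$ is feasible and $\|\mathbf b_{S^*}\|_2\le B$,

$$\mathrm{OPT}\ge\mathbf b_T^TC_T^{-1}\mathbf b_T\ge\frac{B^2}{\lambda_1}\qquad\text{and}\qquad\|\mathbf a\|_2\le\frac{B}{\lambda_n}\le mh .$$

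Obtain $\mathbf x$ by rounding each entry of $\mathbf a$ to a nearest point of $\Gamma$. Zeros stay zero, so $\mathbf x$ is supported in $S^*$. Each of the at most $k$ other entries lies in $[-mh,mh]$, and thus moves by at most $h/2$. By (3),

$$\mathrm{OPT}-f(\mathbf x)\;\le\;\lambda_1\|\mathbf x-\mathbf a\|_2^2\;\le\;\frac{\lambda_1kh^2}{4}\;\le\;\frac{\kappa^2k}{m^2}\cdot\frac{B^2}{\lambda_1}\;\le\;\epsilon\,\mathrm{OPT}.\qquad\blacksquare$$

## 4. BANDED COVARIANCE MATRICES

We now use the bandwidth to search the grid exactly.

**Theorem 4.1.** *If $C$ has bandwidth $\beta\ge1$, then a set $S$ with $|S|\le k$ and $R^2_{Z,S}\ge(1-\epsilon)\mathrm{OPT}$ can be found in time (2). In particular, there is an FPTAS for constant $\beta$ and polynomially bounded $\kappa$.*

**Proof.** By Lemma 3.1 and (3), it is enough to maximize $f$ over the $k$-sparse vectors in $\Gamma^n$. Set $x_j=c_{i,j}=0$ for $j\le0$. Because $C$ is banded,

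$$f(\mathbf x)=\sum_{i=1}^n g_i(x_{i-\beta},\ldots,x_i),\qquad g_i:=x_i\Big(2b_i-x_i-2\sum_{j=i-\beta}^{i-1}c_{i,j}x_j\Big).$$

Form a layered graph with nodes $(i,s,\mathbf u)$, where $0\le i\le n$, $0\le s\le k$ and $\mathbf u\in\Gamma^\beta$. Such a node records that $i$ entries have been chosen, that $s$ of them are non-zero, and that the last $\beta$ are $\mathbf u$. For each $t\in\Gamma$, include the arc

$$\big(i-1,\;s,\;(u_1,\ldots,u_\beta)\big)\longrightarrow\big(i,\;s+\mathbf 1_{t\ne0},\;(u_2,\ldots,u_\beta,t)\big)$$

with weight $g_i(u_1,\ldots,u_\beta,t)$, whenever both endpoints are nodes.

Reading off the values $t$ gives a bijection between paths from $(0,0,\mathbf 0)$ to layer $n$ and $k$-sparse vectors $\mathbf x\in\Gamma^n$. The weight of the path is $f(\mathbf x)$. One pass through the layers finds a path of maximum weight.

There are at most $n(k+1)|\Gamma|^{\beta+1}$ arcs, each processed in time $O(\beta)$, and $|\Gamma|=2m+1\le5\kappa\sqrt{k/\epsilon}$. Finding $T$ takes time $O(n)$ by linear-time selection. This gives (2). ∎

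This completes the proof of the FPTAS. For $\beta=1$, however, bound (2) is quadratic in $k$, whereas (1) is linear in $k$. To match (1) in this case too, we delete coefficients instead of rounding them.

**Theorem 4.2.** *If $\beta=1$, the guarantee of Theorem 4.1 can be achieved in time $O(nk\kappa/\epsilon)$.*

**Proof.** Let $L=\lceil\kappa/\epsilon\rceil$, and let $\mathbf a$ be the regression vector of $S^*$. Since $\lambda_n\|\mathbf a\|_2^2\le\mathbf a^TC\mathbf a=\mathrm{OPT}$, some residue class of indices modulo $L$ contributes at most $\mathrm{OPT}/(\lambda_nL)$ to $\|\mathbf a\|_2^2$. By (3), setting these entries to zero lowers $f$ by at most $\kappa\,\mathrm{OPT}/L\le\epsilon\,\mathrm{OPT}$. Hence it suffices to optimize over sets that do not contain $L$ consecutive indices.

Let $F(i,s)$ be the largest $R^2_{Z,S}$ over such sets $S\subseteq\{1,\ldots,i\}$ with $|S|\le s$. The maximal runs of consecutive indices in $S$ make $C_S$ block diagonal, so $R^2_{Z,S}$ is additive over runs. Distinguishing by the length $\ell$ of the run ending at $i$ (with $\ell=0$ if $i\notin S$) gives

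$$F(i,s)=\max_{0\le\ell\le\min(i,s,L-1)}\Big(R^2_{Z,\{i-\ell+1,\ldots,i\}}+F(i-\ell-1,\,s-\ell)\Big),$$

where $F(0,s)=F(-1,s)=0$. At most $nL$ runs occur. The value of each is precomputed in time $O(k)$ by solving a positive definite tridiagonal system. The recurrence then yields $F(n,k)$, and a set attaining it, in time $O(nkL)$. ∎

**Corollary 4.3 (Das and Kempe [6, Theorem 4.1]).** *For every bandwidth $\beta$, a $(1-\epsilon)$-approximation can be found in time (1).*

**Proof.** If $\beta=0$, then $C=I$, so $T$ is optimal and is found in time $O(n)$. If $\beta=1$, apply Theorem 4.2. If $\beta\ge2$, write (2) as

$$O\big(n\cdot k^{(\beta+3)/2}\epsilon^{-(\beta+1)/2}\cdot\beta\,5^{\beta+1}\cdot\kappa^{\beta+1}\big).$$

This is within (1), because $(\beta+3)/2\le\beta^2$ and $\beta\,5^{\beta+1}=O(\beta^{2\beta^2})$. ∎

**Remark 4.4.** Neither eigenvalues nor square roots have to be computed. The proofs use $\lambda_1$ and $\lambda_n$ only as bounds on the spectrum. We may replace $\lambda_1$ by the row-sum bound $2\beta+1$, and $\lambda_n$ by the first $\lambda$ among $\frac12,\frac14,\ldots$ for which $C-\lambda I$ is positive definite. As $\lambda_n\le1\le\lambda_1$, this takes $O(\log(2\kappa))$ banded Gaussian eliminations of cost $O(n\beta^2)$ each, and increases $\kappa$ by a factor of at most $4\beta+2$. The resulting factor $(4\beta+2)^{\beta+1}$ in (2) is still absorbed by $\beta^{2\beta^2}$ in (1).

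For the step, take $h=2^j\|\mathbf b\|_\infty/(\lambda m)$ with the least $j\ge0$ such that $(\lambda mh)^2\ge B^2$; the integer $m$ is likewise found by comparing squares. On rational input, all path weights are then rationals of polynomial length, so Theorem 4.1 also gives an FPTAS in the bit model.

## 5. CONCLUSIONS AND OPEN PROBLEMS

We derived the FPTAS for banded covariance matrices from a single rounding of the optimal coefficients. Lemma 3.1 makes no assumption on the zero pattern of $C$. It therefore gives an FPTAS for any class of matrices with polynomially bounded condition number on which $f$ can be maximized over $k$-sparse grid vectors in polynomial time. Covariance graphs of bounded treewidth are the natural next case, with dynamic programming over a tree decomposition in place of the path computation.

Like (1), our bounds are polynomial in $\kappa$. We have not settled whether a dependence polynomial in $\log\kappa$ is possible, or whether the running time can be made linear in $k$ for every fixed bandwidth while remaining polynomial in $\kappa/\epsilon$.
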